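# Curvature of design criteria and the dynamics of gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Summary.** A design criterion depending on two moments generates a gradient algorithm for quadratic minimization. We ask which property of the criterion determines the behaviour of this algorithm, and find it in the curvature of the level curves drawn in the plane of mean and standard deviation. The criterion is non-decreasing along its algorithm, for all designs on the real line, if and only if these curves are concave. Under a regularity condition on the step-length, negative curvature gives the worst rate of steepest descent and zero curvature gives a two-cycle. If instead the curves are strictly convex up to the boundary and there are at least three distinct eigenvalues, the renormalized algorithm has positive topological entropy, and its lower asymptotic rate is strictly better than the worst rate for almost all starting points. This applies, for every such matrix, to Kiefer's criteria $\Phi_p$ with $p\ge 1/2$, including $A$-optimality. For the statement on rates, the value $1/2$ cannot be lowered.

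## 1.1 Introduction

Haycroft *et al.* (2008, 2009) use optimality criteria of experimental design to construct algorithms $x_{k+1}=x_k-\gamma_kg_k$, $g_k=Ax_k-y$, for minimizing

$$f(x)=\tfrac12(Ax,x)-(x,y).$$

Here $A$ is symmetric and positive definite. After merging components in the same eigenspace, we may take $A$ diagonal with entries $0<m=\lambda_1<\dots<\lambda_d=M$. The gradient defines a probability measure, or design, $\xi^{(k)}$ with masses $p_i^{(k)}=(g_k)_i^2/\|g_k\|^2$ at $\lambda_i$. A criterion $\Phi(\mu_1,\mu_2)$, depending on the first two moments of this design, gives the step-length

$$\gamma=-2\,\frac{\partial\Phi}{\partial\mu_2}\Big/\frac{\partial\Phi}{\partial\mu_1}.\tag{1.1}$$

We write

$$v_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \underline R=\liminf_{k\to\infty}(v_0\cdots v_{k-1})^{1/k},\qquad R_{\max}=\Big(\frac{M-m}{M+m}\Big)^2 .$$

The lower rate $\underline R$ equals the usual asymptotic rate whenever the latter exists.

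Three kinds of behaviour have been seen. The $D$-criterion gives steepest descent, whose designs approach a two-cycle (Akaike, 1959). The same holds for steps given by weighted Rayleigh quotients with a fixed weight (Pronzato *et al.*, 2006; Huang *et al.*, 2022). The criterion $\sqrt{\mu_2}-\mu_1$ gives convergence to the optimum design and the rate $R_{\max}$ (Dai and Yang, 2006; Haycroft *et al.*, 2009). The $A$-criterion gives superlinear convergence for $d=2$, and appears to be fast and chaotic for $d\ge3$ (Haycroft *et al.*, 2009). The evidence for $d\ge 3$ is numerical, as it is for the related methods of van den Doel and Ascher (2012). Recent theorems such as those of Li *et al.* (2026) and Gu (2026) concern steps that use earlier gradients, and the monotonicity theorem of Yu (2010) concerns a different multiplicative update.

Why should criteria as close as $D$ and $A$ behave so differently? Concavity in the moments cannot be the reason, since all three criteria above have it. We show that the three behaviours correspond to level curves that are straight, concave and convex in the coordinates (mean, standard deviation). Theorem 1 characterizes monotonicity. For regular criteria, as defined in Sect. 1.4, Theorem 2 treats concave and straight curves, and Theorems 3 and 4 establish an improved lower rate and chaos for curves that are strictly convex up to the boundary. Theorems 5 and 6 apply these results to Kiefer's criteria and to the $\alpha$-root algorithm.

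The improvement proved in Theorem 3 depends on the intermediate eigenvalues and is much smaller than the one seen in simulations. The chaotic set of Theorem 4 is not claimed to attract typical starting points.

## 1.2 The algorithms in the plane of mean and standard deviation

Throughout, $\Phi$ is real-analytic for $\mu_1>0$, $\mu_2>\mu_1^2$, with $\partial\Phi/\partial\mu_2>0$ and $\partial\Phi/\partial\mu_1<0$. Designs have finite support, and a design with one support point is called degenerate. Put $\mu=\mu_1$, $\sigma^2=\mu_2-\mu_1^2$ and $\beta=1/\gamma$. One iteration maps $\xi$ to $\xi'=T\xi$, where

$$\xi'(\lambda)=\frac{(\lambda-\beta)^2}{r^2}\,\xi(\lambda),\qquad r^2=\sigma^2+(\beta-\mu)^2,\tag{1.2}$$

and has the rate $v=r^2/\beta^2$.

We represent $\xi$ by the point $z=(\mu,\sigma)$ of the open quadrant $\mathcal Q$ and set $\Psi(z)=\Phi(\mu,\mu^2+\sigma^2)$. Non-degenerate designs on $[m,M]$ fill the half-disc

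$$\mathcal D=\{z\in\mathcal Q:\ \sigma^2\le(\mu-m)(M-\mu)\},$$

and its semicircle corresponds to the designs on $\{m,M\}$. By (1.1),

$$\nabla\Psi=2\,\frac{\partial\Phi}{\partial\mu_2}\,(\mu-\beta,\ \sigma).$$

Thus $\beta$ is the point where the normal to the level curve meets the $\mu$-axis. Since $\Psi$ increases with $\sigma$, the level curves are graphs $\sigma=s(\mu)$. They satisfy

$$\beta=\mu+ss',\qquad s'=hs,\qquad\text{where } h=h(\mu,\sigma)=\frac{\beta-\mu}{\sigma^2}.\tag{1.3}$$

We write $s''(z)$ for the second derivative at $z$ of the level curve through $z$. The *tangent at $z$* is the line $x\mapsto\sigma[1+h(x-\mu)]$.

**Lemma 1.** *Let $\xi$ be a design on $\mathbb R$ with $z\in\mathcal Q$, let $z'=(\mu',\sigma')$ correspond to $T\xi$, and let $H=\det(\mu_{i+j})_{i,j=0}^2\ge0$. Then*

$$\sigma'^2=\sigma^2[1+h(\mu'-\mu)]^2+\frac{H}{\sigma^2r^2}.\tag{1.4}$$

*Hence $z'$ lies on or above the tangent at $z$. It lies on the tangent if and only if $\xi$ has two support points and $\beta$ belongs to the closed interval between them.*

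For $h=0$ this is the variance identity of Pronzato *et al.* (2006, Sect. 2.4).

*Proof.* Let $X$ have distribution $\xi$, and put $Y=X-\beta$, $e=\mu-\beta$ and $Z=(X-\mu)/\sigma$. In $L^2(\xi)$,

$$Y=e+\sigma Z,\qquad YZ=\sigma+tZ+W$$

for some $t\in\mathbb R$. Here $W$ is the component of $X^2/\sigma$ orthogonal to $1$ and $X$, so $\|W\|^2=H/\sigma^4$. It follows that $Y^2=r^2+\sigma(e+t)Z+\sigma W$.

The functions $U_1=Y/r$ and $U_2=(\sigma-eZ)/r$ form an orthonormal basis of the span of $1$ and $X$. By (1.2),

$$\mu'-\beta=(YU_1,U_1)=e+\frac{\sigma^2(e+t)}{r^2},\qquad \sigma'^2=(YU_1,U_2)^2+\frac{\sigma^2\|W\|^2}{r^2}.$$

Since $e=-h\sigma^2$,

$$(YU_1,U_2)=\sigma\,\frac{\sigma^2-et}{r^2}=\sigma[1+h(\mu'-\mu)],$$

which proves (1.4). We have $H=0$ exactly when there are two support points $x_1,x_2$. In that case $et-\sigma^2$ is the determinant of multiplication by $Y$, namely $(x_1-\beta)(x_2-\beta)$. This gives the last assertion. ∎

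We call the set of designs on two given points an *edge*. A *fixed design* is a non-degenerate fixed point of $T$. By (1.2), a design is fixed exactly when its support is $\{\beta-r,\beta+r\}$. Every $z\in\mathcal Q$ corresponds to one fixed design $\xi_z$, because the design on these two points with mean $\mu$ has variance $r^2-(\mu-\beta)^2=\sigma^2$. The support of $\xi_z$ is positive if and only if $v(z)<1$.

**Lemma 2.** *The fixed designs on an edge are the critical points of $\Phi$ on that edge. At such a point, the derivative of $T$ along the edge is*

$$-1-\frac{2ss''}{1+s'^2}.\tag{1.5}$$

*It is less than $1$ if and only if the second derivative of $\Phi$ along the edge is negative. For the edge $\{m,M\}$, the remaining eigenvalues of $DT$ are $(\lambda_j-\beta)^2/r^2\in[0,1)$, $1<j<d$.*

*Proof.* On the edge $\{x_1,x_2\}$, $x_1<x_2$, we have $\mu_2=(x_1+x_2)\mu-x_1x_2$. Hence

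$$\frac{d\Phi}{d\mu}=\frac{\partial\Phi}{\partial\mu_2}\,(x_1+x_2-2\beta).$$

This proves the first statement, and shows that at a critical point $d^2\Phi/d\mu^2$ and $d\beta/d\mu$ have opposite signs.

The coordinate $u=\log(\xi(x_2)/\xi(x_1))$ is mapped to $u+2\log|(x_2-\beta)/(\beta-x_1)|$. At a fixed design $d\mu/du=\sigma^2/(2r)$, so the derivative of this map is $1-2(\sigma^2/r^2)\,d\beta/d\mu$. The semicircle of the edge is centred at $\beta$ and is therefore tangent to the level curve. By (1.3), $d\beta/d\mu=1+s'^2+ss''$ and $r^2=\sigma^2(1+s'^2)$, which gives (1.5). The last statement follows by differentiating (1.2) at $p_2=\dots=p_{d-1}=0$. ∎

## 1.3 Monotone criteria have concave level curves

The next lemma is a form of the second-order test for quasiconvexity (Crouzeix, 1980).

**Lemma 3.** *Let $z\ne z'$ be points of $\mathcal Q$.*

*(a) If $s''\le0$ near the segment $[z,z']$ and $z'$ is on or above the tangent at $z$, then $\Psi(z')\ge\Psi(z)$. The inequality is strict if $z'$ is above the tangent or $s''(z)<0$.*

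*(b) If $s''>0$ on the segment and $z'$ is on the tangent at $z$, then $\Psi(z')<\Psi(z)$.*

*Proof.* In (a), the function $F(t)=\Psi(z+t(z'-z))$ has $F'(0)\ge0$. Let $t_0$ be its largest maximizer in $[0,1]$. If $t_0<1$ then $F'(t_0)=0$, so the segment is tangent there to a level curve. By concavity the curve lies locally on or below the segment. Hence $F(t)\ge F(t_0)$ for $t$ slightly larger than $t_0$, a contradiction. Thus $F(1)=\max F$. Either additional condition gives $F(t)>F(0)$ for small $t>0$. Part (b) follows in the same way from the largest minimizer. ∎

**Theorem 1.** *The inequality $\Phi(T\xi)\ge\Phi(\xi)$ holds for all designs on $\mathbb R$ for which both sides are defined if and only if $s''\le0$ throughout $\mathcal Q$. If $s''(z)>0$ at a point with $v(z)<1$, the inequality already fails for a positive definite $2\times2$ matrix.*

*Proof.* Sufficiency follows from Lemmas 1 and 3(a). Suppose that $s''(z)>0$. By (1.5), $\xi_z$ is an isolated fixed point on its edge. Take $\xi\ne\xi_z$ on this edge and close to $\xi_z$. Then $T\xi\neq\xi$ is also close to $\xi_z$, and $\beta$ lies between the support points. Lemmas 1 and 3(b) give $\Phi(T\xi)<\Phi(\xi)$. The support is positive when $v(z)<1$. ∎

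The condition $v(z)<1$ cannot be omitted from the second statement; see Sect. 1.9.

## 1.4 Regular criteria

We call $\Phi$ *regular on $[m,M]$* if $h$ extends to a $C^1$ function on $\{\mu>0,\ \sigma\ge0\}$ and

$$1+h(z)(\lambda-\mu)>0\qquad\text{for all } z\in\overline{\mathcal D},\ \lambda\in[m,M].$$

The inequality holds whenever $0\le h\le1/\mu$, that is, whenever the step lies between the minimum-residues step $\mu_1/\mu_2$ and the steepest-descent step $1/\mu_1$.

Assume regularity. Below, $c$ and $C$ are positive constants depending on $\Phi$ and the spectrum, and $\asymp$ denotes equality up to such constants. Since $\beta=\mu+h\sigma^2$, for every $x$ we have

$$\beta-x=\sum_ip_iw_i(\lambda_i-x),\qquad w_i=1+h(\lambda_i-\mu)\asymp1.\tag{1.6}$$

In particular, $\beta$ lies strictly between the extreme support points. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the ordered masses, with $p_{(3)}=0$ if $d=2$. The Cauchy–Binet expansions of $\sigma^2$ and $H$, together with (1.4), give

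$$v\asymp r^2\asymp\sigma^2\asymp p_{(2)},\qquad \frac{H}{\sigma^2r^2}\asymp\frac{p_{(3)}}{p_{(2)}},\qquad \sigma'\ge c\sigma.\tag{1.7}$$

Put

$$s_0(\mu)=\exp\int_m^\mu h(x,0)\,dx.$$

By (1.3), as $\sigma\to0$ the level curve through $(\mu,\sigma)$ extends over $[m,M]$ and has height $(1+o(1))\sigma/s_0(\mu)$ at $m$, uniformly in $\mu\in[m,M]$. We can therefore choose a continuous increasing function $V$ of $\Psi$, positive on $\mathcal D$, with

$$V=(1+o(1))\,\sigma/s_0(\mu)\qquad(\sigma\to0).\tag{1.8}$$

Finally, let $a=M/(m+M)$ and $b=m/(m+M)$. For $\gamma\in[1/M,1/m]$, the non-negative numbers

$$P=(1-\gamma m)/\sqrt{R_{\max}},\qquad Q=(\gamma M-1)/\sqrt{R_{\max}}$$

satisfy $aP+bQ=1$. The weighted inequality between arithmetic and geometric means gives, for $-a<u<b$,

$$P^{a+u}Q^{b-u}\le\Big(1+\frac ua\Big)^{a+u}\Big(1-\frac ub\Big)^{b-u}\le e^{u^2/(ab)}.\tag{1.9}$$

**Lemma 4.** *Let $\Phi$ be regular and $p_1^{(0)}p_d^{(0)}>0$. Put $t_k=\max\{0,-\log\sigma_0,\dots,-\log\sigma_k\}$. With constants that also depend on $x_0$,*

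$$p_1^{(k)},\,p_d^{(k)}\ge c\,e^{-4dt_k},\qquad \|g_k\|^2\le C\,R_{\max}^k\,e^{-ct_k^2}.$$

*In particular, no asymptotic rate exceeds $R_{\max}$.*

*Proof.* We show by induction on $j$ that $p_j^{(k)}/p_1^{(k)}\le Ce^{4(j-1)t_k}$ for all $k$. The case $j=1$ is trivial. Step $k$ multiplies the ratio by $(\lambda_j-\beta_k)^2/(\beta_k-m)^2$. This factor is at most $1$ if $\beta_k\ge(m+\lambda_j)/2$.

Otherwise (1.6) with $x=\lambda_j$ gives $\sum_{i<j}p_i^{(k)}\ge c$, so $1/p_1^{(k)}\le Ce^{4(j-2)t_k}$ by the induction hypothesis. Moreover, (1.6) with $x=m$ gives $\beta_k-m\ge c\sigma_k^2$, so the factor is at most $Ce^{4t_k}$. The new ratio is thus at most the larger of the old ratio and $Ce^{4(j-1)t_k}$. As $t_k$ is non-decreasing, this completes the induction. Summing over $j$ gives the bound for $p_1^{(k)}$. The argument for $p_d^{(k)}$ is symmetric.

For $n\le k$ and every $i$,

$$p_i^{(k)}\|g_k\|^2\le\|g_n\|^2\prod_{l=n}^{k-1}(1-\gamma_l\lambda_i)^2.\tag{1.10}$$

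Take the geometric mean over $i=1,d$ with weights $a,b$, and use (1.9) with $u=0$. We obtain

$$\|g_k\|^2\le Ce^{4dt_k}R_{\max}^{k-n}\|g_n\|^2.\tag{1.11}$$

This suffices when $t=t_k$ is below a fixed bound. For large $t$, choose $n\le k$ with $\sigma_n=e^{-t}$. Since $\sigma'\ge c\sigma$, there is an integer $j\asymp t$, $j\le n$, such that $\sigma_l\le e^{-t/2}$ for $n-j\le l<n$. Each of these steps has $v_l\le Ce^{-t}$. Applying (1.11) before and after them gives

$$\|g_k\|^2\le Ce^{8dt}\,(Ce^{-t}/R_{\max})^j\,R_{\max}^k,$$

which implies the second bound. ∎

**Theorem 2.** *Let $\Phi$ be regular on $[m,M]$ and $p_1^{(0)}p_d^{(0)}>0$.*

*(i) If $s''<0$ on $\mathcal D$, then all limit points of $\xi^{(k)}$ are fixed designs on $\{m,M\}$. Consequently $\gamma_k\to2/(m+M)$ and $v_k\to R_{\max}$.*

*(ii) If $s''\equiv0$, then $\xi^{(2k)}$ and $\xi^{(2k+1)}$ converge to non-degenerate designs on $\{m,M\}$.*

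*Proof.* By Lemmas 1 and 3, $V(\xi^{(k)})$ is non-decreasing, with some limit $V_\infty$. By (1.8) and Lemma 4, $\sigma_k$, $p_1^{(k)}$ and $p_d^{(k)}$ stay away from zero. Every limit point $\xi$ satisfies $V(T\xi)=V(\xi)=V_\infty$. It therefore has only two support points, which must be $m$ and $M$. In case (i), Lemma 3 also gives $z'=z$, so $T\xi=\xi$.

In case (ii), the level set $V=V_\infty$ over $[m,M]$ is a straight segment, since by regularity a tangent does not meet the axis there. If the segment is tangent to the semicircle, there is only one limit point. Otherwise it meets the semicircle in at most two points, and neither is fixed. The limit set is invariant, so it consists of two points exchanged by $T$. Continuity of $T$ completes the proof. ∎

Apart from regularity, the proof of (i) uses only that $\Phi(T\xi)>\Phi(\xi)$ for all non-degenerate designs on $[m,M]$ that are not fixed.

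## 1.5 Convex level curves improve the rate

We say that $\Phi$ is *of convex type on $[m,M]$* if it is regular, $s''>0$ on $\mathcal D$, and $s_0$ is strictly convex on $[m,M]$. The last condition concerns the limiting shape of the level curves as $\sigma\to0$. The property passes to subintervals.

By Lemma 2, every critical point on an edge is then a strict local maximum. Since $V$ vanishes at the ends, each edge contains exactly one fixed design. The one on $\{m,M\}$ is the unique optimum design $\xi^*$.

**Lemma 5.** *Let $\Phi$ be of convex type. Suppose that non-degenerate designs $\xi_n$ tend to $\xi$ and satisfy $p_{(3)}/p_{(2)}^2\to0$. If $\xi$ is a fixed design, then $V(T\xi_n)/V(\xi_n)\to1$. Otherwise*

$$\limsup_{n\to\infty}V(T\xi_n)/V(\xi_n)<1.$$

*Proof.* The design $\xi$ has at most two support points. If it has two, the result follows from continuity and Lemmas 1 and 3(b).

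Suppose that $\xi$ is concentrated at $\lambda_j$. By (1.4) and (1.7), $\sigma'/\sigma=1+h(\mu'-\mu)+o(1)$, so $\sigma'\to0$. By (1.6), the mass of $T\xi_n$ at $\lambda_j$ is $O(\sigma^2)$. Every limit point of $T\xi_n$ is therefore concentrated at some $\lambda_l\ne\lambda_j$. By (1.8), the corresponding limit of the ratio is

$$\frac{s_0(\lambda_j)+s_0'(\lambda_j)(\lambda_l-\lambda_j)}{s_0(\lambda_l)}<1.\qquad∎$$

**Theorem 3.** *Let $\Phi$ be of convex type on $[m,M]$.*

*(i) If $d=2$, then $v_k\to0$ geometrically for every non-degenerate $\xi^{(0)}\ne\xi^*$.*

*(ii) If $d\ge3$, then for almost all $x_0$ the sequence $v_k$ does not tend to zero, and*

$$\underline R\le R_{\max}\exp\Big(-\frac{2mM\Delta}{(M^2-m^2)^2}\Big),\qquad \Delta=\min_{1<j<d}(\lambda_j-m)(M-\lambda_j).\tag{1.12}$$

*Proof.* Write $V_k=V(\xi^{(k)})$. In (i), $V_k$ is non-increasing and $V_0<V(\xi^*)$, so $\xi^*$ is not a limit point. Lemma 5 gives $\limsup V_{k+1}/V_k<1$, and $v_k\asymp V_k^2$.

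For (ii), call a trajectory *typical* if all its masses stay positive and it does not converge to a fixed design.

*Almost every trajectory is typical.* This is the usual stable-manifold argument. At points of the edge $\{m,M\}$ close to $\xi^*$ but different from it, $\beta$ is not an eigenvalue. At these points $DT$ is triangular with non-zero diagonal. Hence the analytic function $\det DT$ vanishes only on a null subset of the open simplex, and preimages of null sets are null. In particular, almost no trajectory reaches the boundary of the simplex.

By Lemma 4, the only fixed design to which an interior trajectory can converge is $\xi^*$. By Lemma 2, there are linear coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-2}$ at $\xi^*$ and a norm in which $DT$ expands $x$ and contracts $y$. In a small closed convex neighbourhood of $\xi^*$, the inequality $|x-\tilde x|\ge\|y-\tilde y\|$ between two points is preserved by $T$, and its left side grows geometrically. The points that never leave the neighbourhood thus form a closed set meeting each line $y=\mathrm{const}$ at most once. This set and all its preimages are null.

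From now on the trajectory is typical.

*The rates do not tend to zero.* If $\sigma_k\to0$, then (1.4) and (1.7) give $p_{(3)}=o(p_{(2)})$. By (1.6), the eigenvalue carrying the largest mass is then at distance $\asymp\sigma_k^2$ from $\beta_k$. The other eigenvalues are at distance $\asymp1$. Step $k$ therefore multiplies $p_1\cdots p_d$ by a factor $\asymp\sigma_k^{4-2d}\to\infty$, which is impossible.

*A third eigenvalue keeps returning.* If $\limsup t_k/k>0$, Lemma 4 gives $\underline R=0$. We may thus assume that $t_k=o(k)$. We claim that $p_{(3)}/p_{(2)}^2$ does not tend to zero.

Suppose that it does. Then $V_{k+1}\le(1+o(1))V_k$ by Lemma 5. If $V_k$ did not converge, we could choose $y$ strictly between its lower and upper limits and different from the finitely many values of $V$ at fixed designs. Along the infinitely many $k$ with $V_k\le y<V_{k+1}$ we would have $V_k\to y$. By Lemma 5, any limit point of these $\xi^{(k)}$ would be a fixed design, contrary to the choice of $y$. So $V_k$ converges.

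If its limit is positive, all limit points of $\xi^{(k)}$ are fixed designs. These are finite in number and $T$ is continuous, so the trajectory converges to one of them and is not typical. If the limit is zero, Lemma 5 shows that $\sigma_k$ decays exponentially, contrary to $t_k=o(k)$. The claim follows.

*The bound.* One of the three largest masses always lies at an intermediate eigenvalue. By the claim and Lemma 4, there is a $j$ with $1<j<d$ such that $p_1^{(k)}$, $p_j^{(k)}$ and $p_d^{(k)}$ are all at least $e^{-o(k)}$ along a subsequence. Put $\pi=(M-\lambda_j)/(M-m)$. Then

$$|1-\gamma\lambda_j|/\sqrt{R_{\max}}=|\pi P-(1-\pi)Q|\le\max\{\pi P,(1-\pi)Q\}.$$

Take the positive weights $\omega_1=a-\pi ab$, $\omega_j=ab$ and $\omega_d=b-(1-\pi)ab$, whose sum is $1$. Applying (1.9) with $u=(1-\pi)ab$ and with $u=-\pi ab$, we find

$$\log\frac{\prod_{i=1,j,d}|1-\gamma\lambda_i|^{\omega_i}}{\sqrt{R_{\max}}}\le ab\max\{\log\pi+(1-\pi)^2,\ \log(1-\pi)+\pi^2\}\le-ab\,\pi(1-\pi).$$

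The geometric mean of (1.10) with these weights and $n=0$ now gives (1.12). ∎

## 1.6 Convex level curves produce chaos

**Theorem 4.** *Let $\Phi$ be of convex type on $[m,M]$ and $d\ge3$. For any three eigenvalues there is a compact set $\mathcal K$ of designs, with positive masses at exactly these three points, such that $T\mathcal K\subset\mathcal K$ and $T$ has positive topological entropy on $\mathcal K$.*

Under the assumptions of Theorem 2 there is no compact invariant set of three-point designs at all.

It suffices to consider $d=3$. We shall run the algorithm backwards, which offers a choice at every step. Let $\Sigma$ be the open triangle of designs with positive masses, and put $q=\min(p_1,p_3)$. We call $p_1$ and $p_3$ the end masses.

**Lemma 6.** *Let $\xi\in\Sigma$ have masses $p_i$, and denote the masses of a preimage by $\tilde p_i$.*

*(a) Each of the intervals $(\lambda_1,\lambda_2)$ and $(\lambda_2,\lambda_3)$ contains the value $\beta$ of some preimage. The full preimage of a compact subset of $\Sigma$ is compact.*

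*(b) If $p_3$ is sufficiently small, every preimage with $\beta>\lambda_2$ has $\tilde p_1\asymp p_1p_3$ and $\tilde p_2\asymp p_2p_3$. The symmetric statement holds for small $p_1$.*

*(c) Some preimage has $\min(\tilde p_1,\tilde p_3)\ge cq^2$.*

*Proof.* Let $\zeta_x$ have masses proportional to $p_i/(\lambda_i-x)^2$. The preimages of $\xi$ are the designs $\zeta_x$ for which $F(x)=\beta(\zeta_x)-x$ vanishes. As $x\to\lambda_i$, (1.6) gives $\beta(\zeta_x)-\lambda_i=O((x-\lambda_i)^2)$. So $F$ has the sign of $\lambda_i-x$ near $\lambda_i$, and each interval contains a root.

At a root, (1.6) applied to $\zeta_x$ reads

$$\sum_{i=1}^3\frac{p_iw_i}{\lambda_i-x}=0,\qquad w_i\asymp1.\tag{1.13}$$

When $x$ is near $\lambda_i$ the other two terms are bounded, so $|\lambda_i-x|\ge cp_i$ for each $i$. Hence $\tilde p_i\ge c(\min_l p_l)^2$, which completes (a).

If $x>\lambda_2$ and $p_3$ is small, the first two terms in (1.13) are negative, with sum at most $-c$. Hence $\lambda_3-x\asymp p_3$, which gives (b).

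For (c), put $x_\pm=\lambda_2\pm\varepsilon$ with $\varepsilon=y\sqrt{p_2}$, where $y$ is a small constant. In terms of the logarithms $\theta_i$ of the unnormalized masses,

$$\partial\mu/\partial\theta_i=O(\sigma^2),\qquad\partial\sigma^2/\partial\theta_i=O(\sigma^2).$$

By regularity, $\partial\beta/\partial\theta_i=O(\sigma^2)$ as well. The vectors $\theta$ of $\zeta_{x_+}$ and $\zeta_{x_-}$ differ by $O(\varepsilon)$, and $\sigma^2=O(y^2)$ on the segment joining them. Therefore

$$F(x_-)-F(x_+)=2\varepsilon+O(y^2\varepsilon)>0$$

for small $y$. So $F(x_-)>0$ or $F(x_+)<0$, and in either case there is a root with $|x-\lambda_2|\ge\varepsilon$. At this root $\sum_ip_i/(\lambda_i-x)^2\le y^{-2}+C/q$, which gives (c). ∎

**Lemma 7.** *There is a compact set $S\subset\Sigma$ with the following property. For every compact $B\subset\Sigma$ there is an $N$ such that each point of $B$ equals $T^n\zeta$ for some $\zeta\in S$ and $0\le n\le N$.*

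*Proof.* Fix a small $q_0$ and put $q_1=\min(q_0,cq_0^2)$, with $c$ from Lemma 6(c). Call a backward path $\zeta_0,\zeta_1,\dots$, where $T\zeta_{n+1}=\zeta_n$, *admissible* if every step is of one of two kinds:

- *inner*: $q(\zeta_n)\ge q_0$ and $q(\zeta_{n+1})\ge q_1$;
- *outer*: $q(\zeta_n)\le q_0$, and $\beta(\zeta_{n+1})$ lies between $\lambda_2$ and an end point at which $\zeta_n$ has mass $q(\zeta_n)$.

By Lemma 6, an admissible path starts at every point of $\Sigma$. After an outer step, one end mass is at least $1/2$ and

$$p_2(\zeta_{n+1})\asymp p_2(\zeta_n)\,q(\zeta_n).\tag{1.14}$$

If in addition $\zeta_n$ has an end mass of at least $1/3$, then

$$q(\zeta_{n+1})\asymp q(\zeta_n).\tag{1.15}$$

The constants in these relations do not depend on $q_0$.

Let $E=\{\xi\in\Sigma:p_2\le\varepsilon q^2\}$. Choose $y<V(\xi^*)$ close to $V(\xi^*)$, and then $\varepsilon,\vartheta\in(0,1)$, so that

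$$p_2(T\xi)\le\vartheta p_2(\xi)\ \text{ if }V(\xi)\ge y,\qquad V(T\xi)\le\vartheta V(\xi)\ \text{ if }\xi\in E,\ V(\xi)\le y.\tag{1.16}$$

The first requirement can be met because $(\lambda_2-\beta)^2<r^2$ at the unique maximizer $\xi^*$. The second can be met by Lemma 5, because $\xi^*$ is the only fixed design with $p_2=0$. Let $S$ consist of the designs whose masses are all at least $\eta=\varepsilon q_1^2/2$.

Suppose that the assertion fails for some $B$. Then admissible paths starting in $B$ avoid $S$ for arbitrarily long times. Admissibility is a closed condition and each $T^{-n}B$ is compact. A diagonal argument gives an infinite admissible path in $\Sigma$ whose smallest mass never exceeds $\eta$.

This path eventually stays in $E$. Indeed, each of its points with $q\ge q_1$ has $p_2\le\eta$ and belongs to $E$. So both ends of an inner step lie in $E$. By (1.14) and (1.15), an outer step from $E$ multiplies $p_2/q^2$ by at most $Cq_0\le1$. Thus the path never leaves $E$ once it has entered. If all steps are outer, (1.14) gives $p_2(\zeta_n)\to0$, and for $n\ge1$ the two relations give $p_2(\zeta_{n+2})/q(\zeta_{n+2})^2\asymp p_2(\zeta_n)$. So the path enters $E$ in this case too.

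By the second part of (1.16), eventually $V(\zeta_{n+1})\ge\min\{y,V(\zeta_n)/\vartheta\}$. Hence $V(\zeta_n)\ge y$ for all large $n$. The first part then gives $p_2(\zeta_n)\to\infty$, a contradiction. ∎

*Proof of Theorem 4.* Apply Lemma 7 with $B=T^{-1}S$. Every point of $S$ can be traced back to $S$ in two ways, each of at most $N+1$ steps. One begins with a preimage having $\beta<\lambda_2$, the other with a preimage having $\beta>\lambda_2$. Both paths lie in the compact set $S_*=\bigcup_{n=0}^{N+1}T^{-n}S\subset\Sigma$.

Let $\mathcal K$ be the compact set of points whose forward trajectories stay in $S_*$. Joining such paths gives points of $S$ that stay in $S_*$ for arbitrarily long, so there is a point $\xi\in S\cap\mathcal K$. Making $n$ successive choices from $\xi$ gives $2^n$ backward paths in $\mathcal K$, of lengths between $n$ and $n(N+1)$. At least $2^n/(n(N+1))$ of them have the same length.

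Any two of these have, at some common time, values of $\beta$ on opposite sides of $\lambda_2$. On $\mathcal K$ we have $\beta\ne\lambda_2$, since $T\mathcal K\subset\Sigma$. The parts of $\mathcal K$ where $\beta<\lambda_2$ and $\beta>\lambda_2$ are therefore a positive distance apart. The paths are separated by this distance, and the entropy is at least $(\log2)/(N+1)$. ∎

## 1.7 Some special cases

Table 1.1 gives the sign of $s''$ for several criteria of Haycroft *et al.* (2009). Here $K=\mu_2/\mu_1^2$.

**Table 1.1.** Curvature of the level curves

| Algorithm | $\Phi$ | $s''$ has the sign of |
|---|---|---|
| Steepest descent | $\mu_2-\mu_1^2$ | $0$ |
| Minimum residues | $1-\mu_1^2/\mu_2$ | $0$ |
| Square root | $\sqrt{\mu_2}-\mu_1$ | $-1$ |
| $A$-optimality | $(\mu_2-\mu_1^2)/(1+\mu_2)$ | $+1$ |
| Relaxed steepest descent | $\varepsilon\mu_2-\mu_1^2$ | $(1-\varepsilon)(\varepsilon K-1)$ |
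| $\alpha$-root | $\mu_2^\alpha-\mu_1^{2\alpha}$ | $(2\alpha-1)(K-1)-(K^\alpha-1)$ |

In the first four rows the level curves are horizontal lines, rays, parabolas and the hyperbolas $\sigma=C\sqrt{1+\mu^2}$. The last row is derived in Sect. 1.9.

For relaxed steepest descent, $s^3s''=(1-\varepsilon)\Phi/\varepsilon^2$. The maximum of $K$ on $\mathcal D$ is $(m+M)^2/(4mM)$. Hence $s''<0$ on $\mathcal D$ exactly when $\varepsilon>1$ or $\varepsilon<4mM/(m+M)^2$. This explains the range of monotonicity in Theorem 1 of Haycroft *et al.* (2009). For $\varepsilon\ne1$ the criterion is not regular, so Theorems 2–4 do not apply to it.

## 1.8 Kiefer's criteria

Let $\mathbf M=(\mu_{i+j})_{i,j=0}^1$. For $-1<p<\infty$, put $\Phi_p=(\tfrac12\operatorname{tr}\mathbf M^{-p})^{-1/p}$, with $\Phi_0=(\det\mathbf M)^{1/2}$. The $A$-criterion is the case $p=1$.

**Theorem 5.**

*(i) The criterion $\Phi_p$ is non-decreasing along all non-degenerate trajectories, for all positive definite $A$, if and only if $p=0$ or $p\le-1/2$.*

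*(ii) If $p\ge1/2$, then $\Phi_p$ is of convex type on every interval $[m,M]\subset(0,\infty)$, so that Theorems 3 and 4 apply.*

*(iii) If $0<p<1/2$, there are $0<m<M$ such that, whatever the intermediate eigenvalues, $v_k\to R_{\max}$ on a non-empty open set of starting points.*

*Proof.* The level curves of $\Phi_0$ are straight, so assume $p\ne0$. The eigenvalues $u>1>w>0$ of $\mathbf M$ satisfy $uw=\sigma^2$ and $(u-1)(1-w)=\mu^2$. Put

$$x=u/w,\qquad\omega^2=\frac{u-1}{1-w},\qquad\tau=x^{-p},\qquad y=\tau\omega^2 .$$

The pair $(x,\omega)$ ranges over $(1,\infty)\times(0,\infty)$, with $w=(1+\omega^2)/(x+\omega^2)$ and $\mu=\omega(1-w)$. The eigenvectors of $\mathbf M$ are $(1,\omega)$ and $(-\omega,1)$, and the gradient of $\Phi_p$ is a positive multiple of $\mathbf M^{-p-1}$. Hence $\Phi_p$ meets the assumptions of Sect. 1.2, and

$$\beta=\omega\,\frac{x^{p+1}-1}{x^{p+1}+\omega^2}.\tag{1.17}$$

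Along a level curve $d\log w=-\tau\,d\log u$. Therefore

$$d\log\sigma=\frac{1-\tau}{2}\,d\log u,\qquad d\mu=\frac{1+y/x}{2\omega}\,du .$$

In particular, $\mu$ increases with $u$. Since $h=d\log\sigma/d\mu$, we obtain

$$h=\frac1{\mu+L},\qquad L=\frac{1+\tau\omega^2}{(1-\tau)\,\omega}.\tag{1.18}$$

Differentiating $s'=hs$ gives $s''=-sh^2\,dL/d\mu$. Along the curve we also have

$$\frac{d\log\tau}{d\log u}=-p(1+\tau),\qquad\frac{d\log\omega}{d\log u}=\frac{(x-y)(1+\omega^2)}{2\omega^2(x-1)}.$$

Substitution gives

$$\frac{dL}{d\log u}=-\frac{\tau(1+\omega^2)}{2(1-\tau)\omega}\,G,\qquad G=2p\coth\Big(\frac p2\log x\Big)-\frac{(y-1)(x-y)}{y(x-1)}.$$

Thus $s''$ has the sign of $pG$. The first term of $G$ exceeds $2|p|$ and tends to $2|p|$ as $x\to\infty$. The subtracted fraction is largest at $y=\sqrt x$, where it equals $(\sqrt x-1)/(\sqrt x+1)$. Hence $G>0$ everywhere if $|p|\ge1/2$. For $p\le-1/2$, Theorem 1 gives monotonicity.

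Let $p\ge1/2$. Then $s''>0$, and $0<h<1/\mu$ by (1.18). The functions $u$ and $\omega$ are analytic up to $\sigma=0$, and $\tau=(\sigma/u)^{2p}$ is $C^1$ there. So $\Phi_p$ is regular. Finally $h(\mu,0)=\mu/(1+\mu^2)$, and $s_0$ is proportional to $\sqrt{1+\mu^2}$. This proves (ii).

For any $p>0$, take $\omega=1$ and $x\to\infty$. Then $y<1$, so $s''>0$, while $v\to0$. By Theorem 1, monotonicity fails.

For $0<|p|<1/2$, take $y=\sqrt x$, that is, $\omega^2=x^{p+1/2}$, and let $x\to\infty$. Eventually $G<0$. Also $\mu\sim\omega$, $\sigma=o(\omega)$ and, by (1.17), $\beta\sim\omega$, so $v\to0$. If $p<0$ then $s''>0$, and Theorem 1 completes (i).

If $p>0$ then $s''<0$ at such a point $z$. Take $m=\beta-r>0$ and $M=\beta+r$. The function $\operatorname{tr}\mathbf M^{-p}$ has a positive second derivative in every non-zero direction. By Lemma 2, all eigenvalues of $DT$ at $\xi_z$ lie in $(-1,1)$. So $\xi_z$ is attracting, which proves (iii). ∎

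## 1.9 The α-root algorithm

Let $\Phi=\mu_2^\alpha-\mu_1^{2\alpha}$ with $\alpha>0$, and $\varrho=M/m$. The simulations of Haycroft *et al.* (2009, Sect. 1.10) show the rate $R_{\max}$ for $\alpha<1$ and irregular behaviour for $\alpha$ slightly above $1$.

**Theorem 6.**

*(i) If $0<\alpha<1$ and $p_1^{(0)}p_d^{(0)}>0$, then $\Phi(\xi^{(k)})$ is non-decreasing, $\gamma_k\to2/(m+M)$ and $v_k\to R_{\max}$.*

*(ii) Let $1<\alpha<\varrho/(\varrho-1)$, and suppose that $(2\alpha-1)(K-1)>K^\alpha-1$ at $K=(\varrho+1)^2/(4\varrho)$. Then $\Phi$ is of convex type on $[m,M]$.*

For $\varrho=10$, part (ii) covers $1<\alpha<10/9$. This includes all the values $\alpha>1$ shown in Fig. 1.9 of that paper.

*Proof.* We have $\beta=\mu K^{1-\alpha}$, so $h=(K^{1-\alpha}-1)/(\mu(K-1))$ is analytic up to $\sigma=0$. On a level curve, $s^2=G^2-\mu^2$ with $G=(\Phi+\mu^{2\alpha})^{1/(2\alpha)}$. Hence

$$s^3s''=s^2GG''-(G-\mu G')^2=\Phi\,G^{2-4\alpha}\mu^{2\alpha}\big[(2\alpha-1)(K-1)-(K^\alpha-1)\big].\tag{1.19}$$

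For $\alpha>1$ the bracket is concave in $K$ and vanishes at $K=1$. Under the assumptions of (ii) it is therefore positive on $\mathcal D$. Regularity follows from $-(\alpha-1)/\mu\le h<0$, and $s_0$ is proportional to the strictly convex function $\mu^{1-\alpha}$. This proves (ii).

For $\alpha<1$ we have $0<h<1/\mu$, so $\Phi$ is regular. If $\alpha\le1/2$, then $s''<0$ and Theorem 2 applies. It remains to treat $1/2<\alpha<1$. By the remark after Theorem 2, it suffices to show that $\Phi(T\xi)>\Phi(\xi)$ for every non-degenerate design $\xi$ on $(0,\infty)$ that is not fixed.

Along the level curve through $z$, $K$ decreases from $\infty$ to $1$. By (1.19), the curve is strictly convex up to one inflection point and strictly concave after it. Let $D(x)$ be the height at $x$ of the tangent at $z$, minus $s(x)$. Then

$$D(x_0)>0\quad\Longrightarrow\quad D(x)>0\ \text{ for all }x>x_0,\ x\ne\mu.\tag{1.20}$$

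Indeed, if $z$ is at or after the inflection point, $D$ is concave before that point and positive from it onwards, except at $\mu$. Otherwise $D$ is non-positive up to the inflection point and convex after it.

Let $\bar\xi$ be the design on $\{0,\mu_2/\mu\}$ with the same first two moments as $\xi$, and let $\bar\mu'$ be the mean of $T\bar\xi$. By the Cauchy–Schwarz inequality, $\mu_3(\xi)>\mu_2^2/\mu=\mu_3(\bar\xi)$, so $\mu'>\bar\mu'$. We claim that

$$D(x)>0\qquad\text{for all }x>\bar\mu',\ x\ne\mu.\tag{1.21}$$

By scaling, assume $\mu_2/\mu=1$, and put $n=1/\alpha\in(1,2)$. The mass of $\bar\xi$ at $1$ is $\beta^n$, and $\Phi(\bar\xi)=\beta(1-\beta)$. With $J(x)=x^n/(1-x^n)$, the value $\beta'=\beta(T\bar\xi)$ satisfies

$$J(\beta')=J(\beta)(1-\beta)^2/\beta^2 .$$

If $\beta<1/2$, then $\beta'>\beta$, and the inequality $\beta'<1-\beta$ is equivalent to

$$\beta^{2-n}-(1-\beta)^{2-n}+1-2\beta>0.$$

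This holds because the left side vanishes at $0$ and $1/2$ and is strictly concave between them. If $\beta>1/2$, both inequalities are reversed. In either case $\Phi(T\bar\xi)>\Phi(\bar\xi)$. By Lemma 1 the point of $T\bar\xi$ lies on the tangent, so $D(\bar\mu')>0$, and (1.20) gives (1.21).

If $\beta=1/2$, then $\bar\mu'=\mu$ and $K=2^n$. The bracket in (1.19) is negative, because $(2-n)2^n<2$. So $z$ lies on the concave part of the curve, and (1.21) holds again.

Lemma 1 and (1.21) now give $\sigma'\ge s(\mu')$. Equality requires that $\xi$ have two support points and that $\mu'=\mu$, in which case $\xi$ is fixed. ∎

For $1/2<\alpha<1$ the criterion is thus monotone on all positive definite problems, although its level curves have convex parts. This shows that the restriction $v(z)<1$ in Theorem 1 is needed.
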